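\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.2cm,right=3.2cm,top=2.8cm,bottom=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}

\title{On the Most Dependent Coupling of Two Discrete Distributions,\\ up to Five Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Couplings of two discrete probability distributions are compared by what two parties, holding one coordinate each and sharing no other randomness, can produce from them.
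It is shown that any two marginals have a coupling, one sample of which can be converted exactly into a sample of any other coupling with five bits of two-way communication, regardless of the alphabet sizes.
For finite alphabets this coupling is computable with a near-linear number of arithmetic operations.
It comes within five bits of maximizing every measure of dependence that obeys data processing and grows by at most one per communicated bit, such as Wyner's common information or the logarithm of the nonnegative rank.
For a vertex of the polytope of couplings, the entropy in excess of the minimum is found to equal, within nine bits, the average communication needed to reach the hardest other coupling.
Finally, no constant number of bits suffices if only one party may speak, or if three marginals are prescribed.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Two real random variables with prescribed distributions have a joint distribution that is the most concordant in every sense: the Fr\'echet--Hoeffding upper bound maximizes the expectations of all supermodular functions at once \cite{tchen}.
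For unordered alphabets the largest possible dependence is harder to describe.
Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk \cite{kss} expressed it through the minimum entropy coupling, which maximizes the mutual information (see also \cite{vidyasagar}).
They then posed the same maximization problem for an arbitrary measure of dependence satisfying a version of R\'enyi's axioms, and proved that it is always NP-hard.
This leads to a question that does not seem to have been considered: does the choice of the measure matter?
Is there a single coupling that is, at least approximately, the most dependent one?
We give the question an operational form by asking for a coupling from which all the others can be generated.

Earlier work concerns objectives that depend only on the multiset of entries of the coupling.
Cicalese, Gargano and Vaccaro \cite{cgv} approximated the minimum entropy within one bit by comparing it with the meet of the marginals in the majorization lattice.
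Li \cite[Thm 11]{li} obtained this accuracy for all R\'enyi entropies with one coupling, which is the closest result to ours that we know.
Approximation schemes have since been found for the Shannon entropy \cite{compton}, and for R\'enyi entropies and a class of concave costs \cite{wang}.
For the mutual information alone, these results are more accurate than ours.
They do not address measures such as common information, which depend on how the entries are arranged, and we will see that an exact minimum entropy coupling can be almost the worst possible one for such a measure.

In Section \ref{preliminaries} we fix the model of simulation and collect the known facts that will be needed.

In Section \ref{dominant} we construct, for any two discrete marginals, a coupling that simulates every other coupling exactly with five bits of communication.
The construction rests on the \emph{join} of the marginals in the majorization lattice.
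For finite alphabets, the join determines up to an additive constant the maximum of every measure of dependence that obeys data processing and grows by at most one per communicated bit.
Minimum entropy couplings are examined next.
They simulate all other couplings with nine bits on average, but not with a bounded number of bits in the worst case.

In Section \ref{limits} we show that two features of the main theorem are essential.
If communication is one-way, or if there are three marginals, then the number of bits required can grow as the logarithm of the alphabet size.

\section{Preliminaries}
\label{preliminaries}

Logarithms are binary, and alphabets are finite except in Section \ref{infinite}.
We write $I(S)$ for the mutual information of a bivariate distribution $S$, $U_n$ for the uniform distribution on $\{1,\ldots,n\}$, and $X-W-Y$ when $X$ and $Y$ are conditionally independent given $W$.
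Standard properties of information measures can be found in \cite{cover}.

\subsection{Couplings and majorization}

Let $P=(p_i)$ and $Q=(q_j)$ be distributions on $\{1,\ldots,n\}$, zero masses being allowed.
Their couplings form the polytope $\C(P,Q)$ of nonnegative matrices with row sums $P$ and column sums $Q$.
The least entropy of a coupling is denoted by $H_{\min}(P,Q)$.
For a distribution $R$, we write $\diag(R)$ for the distribution of $(Z,Z)$ with $Z\sim R$.

Put $F_P(k)=p_1+\cdots+p_k$ for $0\le k\le n$.
We call $P$ \emph{sorted} if $p_1\ge\cdots\ge p_n$, that is, if $F_P$ is concave.
The \emph{join} $R=P\vee Q$ of two sorted distributions is the sorted distribution for which $F_R$ is the least concave function on $\{0,\ldots,n\}$ satisfying
\begin{equation}
  F_R \ge \max\{F_P,F_Q\} ;
\end{equation}
see \cite{cv}.
The join of unsorted distributions is obtained by sorting them first.

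The next lemma is the majorized alias construction of Li \cite[Lemma 10]{li}, which builds on \cite{walker,cgv}.
We repeat the argument because we need property (ii), which is not part of the statement there.

\begin{lemma}
\label{alias}
Let $A=(a_i)$ and $B=(b_i)$ be sorted distributions with $F_A\le F_B$.
There exist random variables $J\sim A$ and $J'\sim B$, and a partial map $\pi$ on $\{1,\ldots,n\}$ with $\pi(i)<i$, such that
\begin{enumerate}
\item[\emph{(i)}] with probability one, either $J'=J$, or $\pi(J)$ is defined and $J'=\pi(J)$;
\item[\emph{(ii)}] $b_i>a_i$ for every $i$ in the range of $\pi$.
\end{enumerate}
They can be found with $O(n)$ arithmetic operations.
\end{lemma}
\begin{proof}
For $i=n,n-1,\ldots,1$ we define a weight $e_i\in[0,a_i]$.
We keep a pool of those indices $l>i$ for which $e_l>0$ and $\pi(l)$ has not been defined yet.
Before step $i$ the total weight of the pool will be
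\begin{equation}
\label{pool}
  \sum_{l>i}(a_l-b_l) = F_B(i)-F_A(i) \ge b_i-a_i .
\end{equation}
If $b_i\le a_i$, put $e_i=a_i-b_i$.
Otherwise remove indices $l$ from the pool one at a time, setting $\pi(l)=i$, until the removed weight $w$ is at least $b_i-a_i$.
This is possible by \eqref{pool}.
Put $e_i=w-(b_i-a_i)$; if $l$ is the last index removed, then $0\le e_i<e_l\le a_l\le a_i$.
In both cases
\begin{equation}
\label{balance}
  b_i = a_i-e_i+\sum_{l:\,\pi(l)=i}e_l .
\end{equation}
Add $i$ to the pool if $e_i>0$.
The weight of the pool has changed by $a_i-b_i$, as required, and so the pool is empty after step $1$.
Now give $(J,J')$ mass $a_i-e_i$ at $(i,i)$ and mass $e_i$ at $(i,\pi(i))$.
The marginals are correct by \eqref{balance}.
\end{proof}

\subsection{Simulation of bivariate distributions}

We use the customary two-party model (see, e.g., \cite{stw}).
Alice holds $X$ and Bob holds $Y$, where $(X,Y)$ is a single sample from $S$.
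Each has private randomness, and there is no shared randomness.
They exchange $c$ bits, the sender of each bit being determined by the preceding bits, and the resulting string $T$ is the \emph{transcript}.
The \emph{view} of a party consists of its input, its private randomness, and the communication so far.
Every bit is a function of the sender's view.
At the end Alice and Bob output functions $X'$ and $Y'$ of their views.
The private randomness only selects one of finitely many deterministic strategies, so it can be taken to be finite-valued.

\begin{definition}
$S$ \emph{simulates $S'$ with $c$ bits} if in some such protocol the distribution of $(X',Y')$ is exactly $S'$.
\end{definition}

For each $t$, the event $T=t$ is the intersection of an event concerning Alice's input and randomness with an event concerning Bob's.
Hence, if the private randomness is independent of $(W,X,Y)$, then
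\begin{equation}
\label{rectangle}
  X-W-Y \quad\Longrightarrow\quad X'-(W,T)-Y' .
\end{equation}

When we speak of the \emph{average} number of bits, we also admit variable-length codes that depend on information known to both parties.
Formally, the length $|T|$ is bounded but random, and the next action (Alice speaks, Bob speaks, or both stop) must be a function of Alice's view and also a function of Bob's view.
The following familiar bound holds in both settings.

\begin{lemma}
\label{mi}
$I(X';Y')\le I(X;Y)+\mathbb{E}|T|$.
\end{lemma}
\begin{proof}
Initially the views $V_1,V_2$ satisfy $I(V_1;V_2)=I(X;Y)$.
Let $E$ be the action taken at a given step.
It is a function of each view, so $I(V_1;V_2)=H(E)+I(V_1;V_2|E)$ both before and after the step.
Given $E$, the mutual information grows by at most one if a bit is sent, and is unchanged otherwise.
Sum over the steps and apply the data processing inequality.
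\end{proof}

\section{Dominant couplings}
\label{dominant}

In this section we construct a coupling from which all others can be generated, and relate it to measures of dependence and to minimum entropy couplings.

\subsection{Simulation over $\C(P,Q)$}

\begin{definition}
A coupling $S^*\in\C(P,Q)$ is \emph{$c$-dominant} if it simulates every $S\in\C(P,Q)$ with $c$ bits.
\end{definition}

A coupling in which $Y$ is a function of $X$ is $0$-dominant: Bob outputs $Y$, while Alice computes $Y$ and draws her output from the required conditional distribution.
In general, however, neither $0$-dominant nor $1$-dominant couplings exist (Theorem \ref{oneway}).

\begin{theorem}
\label{main}
Any two distributions $P,Q$ on $\{1,\ldots,n\}$ have a $5$-dominant coupling $S^*$.
It has at most $4n$ nonzero entries and can be found with $O(n\log n)$ arithmetic operations and comparisons.
In each simulation Alice sends two bits and Bob replies with three.
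\end{theorem}
\begin{proof}
Relabel the alphabets so that $P$ and $Q$ are sorted, and let $R=(r_i)=P\vee Q$.
The simulation passes through $\diag(R)$, and its two stages are given by the next two lemmas.
\end{proof}

\begin{lemma}
\label{extract}
Some $S^*\in\C(P,Q)$ simulates $\diag(R)$ with two bits from Alice followed by one bit from Bob.
It has at most $4n$ nonzero entries and is obtained from the sorted marginals with $O(n)$ operations.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}
\label{between}
  r_i\le\max\{p_i,q_i\}, \qquad i=1,\ldots,n .
\end{equation}
Let $k\ge i$ be the largest index with $r_k=r_i$.
Then $k=n$ or $r_k>r_{k+1}$, so $F_R$ stays concave if its value at $k$ is slightly lowered.
By minimality, $F_R(k)$ equals $F_P(k)$ or $F_Q(k)$.
In the first case
\[
  r_i=F_R(k)-F_R(k-1)\le F_P(k)-F_P(k-1)=p_k\le p_i ,
\]
and the second case is symmetric.

Apply Lemma \ref{alias} to $(P,R)$, obtaining a pair $(X,Z)$ and a map $\pi$.
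Apply it also to $(Q,R)$, obtaining a pair $(Y,Z)$ and a map $\sigma$.
Combine the two pairs so that $X-Z-Y$, and let $S^*$ be the distribution of $(X,Y)$.
By \eqref{between} and property (ii), \emph{the ranges of $\pi$ and $\sigma$ are disjoint}.
In particular, $Z=X$ or $Z=Y$ with probability one.
Each of $(X,Z)$ and $(Y,Z)$ takes at most $2n$ values, so $S^*$ has at most $4n$ nonzero entries.
The least concave majorant is a convex hull of points given in order, so all steps take $O(n)$ operations.

It remains to recover $Z$.
Let $N(x)=\{x,\pi(x)\}$, or $N(x)=\{x\}$ if $\pi(x)$ is undefined, so that $Z\in N(X)$.
As in zero-error coding with side information \cite{witsenhausen}, Alice will send a color.
Choose $\gamma(x)\in\{0,1,2\}$ successively for $x=1,\ldots,n$ so that
\begin{equation}
\label{color}
  \gamma(x)\ne\gamma(\sigma(z)) \quad\text{whenever $z\in N(x)$ and $\sigma(z)$ is defined.}
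\end{equation}
This excludes at most two colors, and they have already been assigned because $\sigma(z)<z\le x$.
Alice sends $\gamma(X)$, using two bits.

If $\sigma(Y)$ is undefined, Bob knows that $Z=Y$.
Otherwise there are two possibilities.
If $Z=\sigma(Y)$, then $Z$ is outside the range of $\pi$, so $X=Z$ and $\gamma(X)=\gamma(\sigma(Y))$.
If $Z=Y$, then $Y\in N(X)$, and \eqref{color} gives $\gamma(X)\ne\gamma(\sigma(Y))$.
Thus Bob learns $Z$ by comparing two colors.

He replies with the parity of the number of times that $\pi$ can be iterated starting from $Z$.
This parity is different for $x$ and $\pi(x)$, so Alice learns $Z$ as well.
\end{proof}

\begin{lemma}
\label{generate}
The distribution $\diag(R)$ simulates every $S\in\C(P,Q)$ with two bits, both sent by Bob.
\end{lemma}
\begin{proof}
Let $(X',Y')\sim S$, let $M=\min\{X',Y'\}$, and let $\xi$ be the indicator of the event $X'\le Y'$.
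Given $(M,\xi)$, one of $X',Y'$ is constant, so $X'-(M,\xi)-Y'$.
It is therefore enough for the parties to agree on a sample of $(M,\xi)$, after which each draws its output privately.

Let $B$ be the distribution of $M$, rearranged so as to be sorted.
Then
\[
  F_B(k)\ge\Prob(M\le k)\ge\max\{F_P(k),F_Q(k)\} .
\]
Since $F_B$ is concave, $F_B\ge F_R$, and Lemma \ref{alias} applies to $(R,B)$.
Both parties know $J=Z\sim R$.
Bob draws $J'$ given $J$ and announces with one bit whether $J'=J$.
Both now know $J'$ and, undoing the rearrangement, a sample of $M$.
Bob then draws $\xi$ given $M$ and sends it.
\end{proof}

\begin{example}
For $P=\frac1{40}(24,6,6,4)$ and $Q=\frac1{40}(20,10,8,2)$ we have $R=\frac1{40}(24,7,7,2)$.
The construction gives $\pi(4)=3$, $\pi(3)=2$, $\sigma(3)=\sigma(2)=1$, and
\[
  S^*=\frac1{40}\begin{pmatrix}20&3&1&0\\0&6&0&0\\0&1&5&0\\0&0&2&2\end{pmatrix} .
\]
\end{example}

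\subsection{Measures of dependence}
\label{measures}

We now return to the maximization of dependence over $\C(P,Q)$.
The measures considered are expressed in bits rather than normalized to $[0,1]$.
The name of the following property is borrowed from quantum information theory \cite{locking}.

\begin{definition}
A real functional $\rho$ of bivariate distributions is \emph{non-lockable} if $\rho(S')\le\rho(S)+c$ whenever $S$ simulates $S'$ with $c$ bits, $c=0,1,2,\ldots$
\end{definition}

For $c=0$ this is the data processing inequality, which implies R\'enyi's axiom of invariance under injective maps.
Lemmas \ref{extract} and \ref{generate} give at once the following.

\begin{corollary}
\label{allmeasures}
Let $R=P\vee Q$, and let $S^*$ be the coupling of Theorem \ref{main}.
For every non-lockable $\rho$,
\begin{equation}
  \rho(\diag(R))-3 \;\le\; \rho(S^*) \;\le \sup_{S\in\C(P,Q)}\rho(S) \;\le\; \rho(\diag(R))+2 .
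\end{equation}
\end{corollary}

\begin{remark}
Dominance is exactly the right notion for such a statement.
Suppose that $S^\circ$ is within an integer $c$ of the supremum for every non-lockable $\rho$.
Let $\rho(S)$ be the least number of bits with which $S^\circ$ simulates $S$.
This functional is finite, vanishes at $S^\circ$, and is non-lockable because protocols can be composed.
Hence $S^\circ$ is $c$-dominant.
\end{remark}

The mutual information is non-lockable by Lemma \ref{mi}.
Further examples are
\begin{align}
  C(S) &= \inf_{X-W-Y} I(X,Y;W), \\
  G_\alpha(S) &= \inf_{X-W-Y} H_\alpha(W), && 0\le\alpha\le\infty, \\
  J_\alpha(S) &= \inf_{A,B} D_\alpha(S\|A\times B), && 0<\alpha\le\infty ,
\end{align}
where $(X,Y)\sim S$, and $H_\alpha$ and $D_\alpha$ are the R\'enyi entropy and divergence.
Here $C$ is Wyner's common information \cite{wyner}, $G_1$ is the common entropy of \cite{kle}, $G_0$ is the logarithm of the nonnegative rank of $S$, and $J_\alpha$ is the measure of Lapidoth and Pfister \cite{lp}.

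\begin{proposition}
\label{examples}
The functionals $C$, $G_\alpha$ and $J_\alpha$ are non-lockable.
\end{proposition}
\begin{proof}
Let $S$ simulate $S'$ with $c$ bits.
If $W$ is admissible for $S$, then $(W,T)$ is admissible for $S'$ by \eqref{rectangle}.
Since $W-(X,Y)-(X',Y')$, we have $I(X',Y';W,T)\le I(X,Y;W)+c$.
Also, $H_\alpha(W,T)\le H_\alpha(W)+c$, because each mass of $W$ is split into at most $2^c$ parts and $H_\alpha$ is Schur-concave.
This settles $C$ and $G_\alpha$.

Now run the same protocol on a product distribution $A\times B$.
By \eqref{rectangle}, the output distribution has the form $\Pi=\sum_t w_t\,A_t\times B_t$, where $w_t$ is the probability of the transcript $t$.
Entrywise,
\[
  \Pi\le\Big(\sum_t\sqrt{w_t}\,A_t\Big)\times\Big(\sum_t\sqrt{w_t}\,B_t\Big)=\kappa\,\bar A\times\bar B ,
\]
where $\bar A,\bar B$ are probability distributions and $\kappa=(\sum_t\sqrt{w_t})^2\le2^c$.
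The definition of $D_\alpha$ and its data processing inequality \cite{erven} give
\[
  D_\alpha(S'\|\bar A\times\bar B)\le D_\alpha(S'\|\Pi)+\log\kappa\le D_\alpha(S\|A\times B)+c . \qedhere
\]
\end{proof}

Thus one coupling is within five bits of optimal for all these measures and all orders $\alpha$, and it is found without evaluating any of them.
The optimal values can be read off from the join.
For instance, if $Z-W-Z$ then $Z$ is a function of $W$, so $C(\diag(R))=H(R)$ and $G_\alpha(\diag(R))=H_\alpha(R)$.
Consequently
\begin{equation}
  H_\alpha(P\vee Q)-3\le\sup_{S\in\C(P,Q)}G_\alpha(S)\le H_\alpha(P\vee Q)+2, \qquad 0\le\alpha\le\infty ,
\end{equation}
and the same bounds with $\alpha=1$ hold for $C$.
(For the mutual information, the sharper upper bound $H(P\vee Q)$ follows from \cite{cgv,cv}.)
Corollary \ref{allmeasures} gives no information about bounded coefficients such as the maximal correlation, or about measures that one bit can increase without bound, such as $\chi^2$.

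\subsection{Minimum entropy couplings}

One might expect minimum entropy couplings to be dominant as well.
They are not.

\begin{example}
Let $m\ge2$, $P=U_m$, and $Q=(1-\frac1m,\frac1{m^2},\ldots,\frac1{m^2})$, with $m$ small masses.
In any coupling $\Prob(X=i\,|\,Y=1)\le\frac1{m-1}$, so $H(X|Y)\ge(1-\frac1m)\log(m-1)$.
Equality holds exactly when the first column fills $m-1$ rows and all small columns lie in the remaining row.
Every minimum entropy coupling therefore has $G_0=1$.
On the other hand, the coupling that places one small column in each row has rank $m$, so its $G_0$ equals $\log m$.
By Proposition \ref{examples}, a minimum entropy coupling needs at least $\log m-1$ bits to simulate it.
The independent coupling needs only $\lceil\log m\rceil$ bits.
\end{example}

The picture changes when bits are counted on average.
For $S\in\C(P,Q)$, let
\begin{equation}
  \bar c(S)=\sup_{S'\in\C(P,Q)}\;\inf\;\mathbb{E}|T| ,
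\end{equation}
the infimum being over variable-length protocols by which $S$ simulates $S'$.
Minimum entropy couplings are vertices of $\C(P,Q)$ by strict concavity, and the next theorem gives an operational meaning to the entropy of any vertex.

\begin{theorem}
\label{vertex}
For every vertex $S$ of $\C(P,Q)$,
\begin{equation}
  H(S)-H_{\min}(P,Q)\le\bar c(S)\le H(S)-H_{\min}(P,Q)+9 .
\end{equation}
In particular, a minimum entropy coupling simulates every other coupling with at most nine bits on average.
\end{theorem}
\begin{proof}
Let $I_{\max}$ be the largest mutual information over $\C(P,Q)$, so that $H(S)-H_{\min}(P,Q)=I_{\max}-I(S)$.
The lower bound is Lemma \ref{mi} with $S'$ a minimum entropy coupling.

For the upper bound let $P,Q$ be sorted, $R=P\vee Q$, and $(X,Y)\sim S$.
The positive entries of a vertex are the edges of a forest whose nodes are the rows and the columns \cite{brualdi}.
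Discard isolated nodes and root each tree at a row, so that rows have even depth and columns have odd depth.
Each party sends the depth of its node modulo $4$, which takes one bit each.
The two depths differ by one, so both parties learn which node is the parent of the other.
Call this parent node $V$.
Both parties know $V$, since a node has only one parent.
Given $V$, one of $X,Y$ is constant, so $X-V-Y$ and $H(V)\ge I(S)$.

If $X\le k$, then $V$ is one of the first $k$ rows or a parent of one of them, and similarly for $Y$.
Hence the $2k$ most probable values of $V$ have total probability at least $\max\{F_P(k),F_Q(k)\}$.
Sort the $2n$ possible values of $V$ by probability and merge them in consecutive pairs.
The resulting variable $V'$ has a sorted distribution $B$ with $F_B\ge F_R$, and $H(V')\ge I(S)-1$.
Lemma \ref{alias} provides a joint distribution of $Z\sim R$ and $V'$ with $H(V'|Z)\le1$.
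For this distribution,
\[
  H(Z|V')=H(R)+H(V'|Z)-H(V')\le H(R)-I(S)+2 .
\]
Bob draws $Z$ given $V'$ and sends it in a Huffman code for this conditional distribution, using at most $H(Z|V')+1$ bits on average.
Two more bits complete the simulation by Lemma \ref{generate}.
The total is at most $H(R)-I(S)+7$.

Finally, let $(X^*,Y^*,Z)$ be the triple from the proof of Lemma \ref{extract}.
Then
\[
  I_{\max}\ge I(X^*;Y^*)\ge H(Z)-H(Z|X^*)-H(Z|Y^*)\ge H(R)-2 . \qedhere
\]
\end{proof}

\begin{remark}
The restriction to vertices is needed.
For small $\epsilon>0$, the coupling $(1-\epsilon)\diag(U_n)+\epsilon\,U_n\times U_n$ has almost minimal entropy.
Its support is a product set, and by induction so is the set of possible pairs of views given any transcript.
Anything known to both parties is then a function of the transcript, and simulating $\diag(U_n)$ takes at least $\log n$ bits on average.
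\end{remark}

\subsection{Infinite alphabets}
\label{infinite}

Since the cost in Theorem \ref{main} does not depend on $n$, the theorem extends by compactness.
No assumption on the entropies is required.

\begin{theorem}
Any two distributions $P,Q$ on $\mathbb{N}$ have a $5$-dominant coupling.
\end{theorem}
\begin{proof}
Let $P_n,Q_n$ be the images of $P,Q$ under $i\mapsto\min\{i,n\}$, and let $S_n^*\in\C(P_n,Q_n)$ be given by Theorem \ref{main}.
The tails of $P_n,Q_n$ are bounded by those of $P,Q$, so the sequence $S_n^*$ is tight.
Fix a subsequence converging in $\ell_1$ to some $S^*\in\C(P,Q)$.

Let $S\in\C(P,Q)$, and let $S_n\in\C(P_n,Q_n)$ be its image under the same truncation.
Let $\lambda_n$ be the distribution of $(X,Y,T_1,T_2,X',Y')$ when $S_n^*$ simulates $S_n$, where $T_1\in\{0,1\}^2$ and $T_2\in\{0,1\}^3$ are the two messages.
It satisfies
\begin{gather*}
  T_1-X-Y, \qquad T_2-(Y,T_1)-X, \\
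  X'-(X,T_1,T_2)-Y, \qquad Y'-(Y,T_1,T_2)-(X,X') .
\end{gather*}
The $\lambda_n$ are tight, so a further subsequence converges in $\ell_1$ to some $\lambda$ under which $(X,Y)\sim S^*$ and $(X',Y')\sim S$.
Each of the four relations is a family of polynomial identities between marginal probabilities, and so holds for $\lambda$.
Drawing $T_1,T_2,X',Y'$ in this order from their conditional distributions under $\lambda$ is therefore a valid five-bit protocol.
\end{proof}

\section{Limits of dominance}
\label{limits}

The protocol of Theorem \ref{main} involves two parties, and both of them speak.
We show here that the theorem fails if either feature is changed.

\subsection{One-way communication}

A protocol is \emph{one-way} if all its bits are sent by the same party.
In the following statement the direction may even be chosen after the target is known.

\begin{theorem}
\label{oneway}
Let $m\ge3$ and $n=m^4+m^2+1$.
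There are distributions $P,Q$ on $n$ letters with the following property.
For every $S\in\C(P,Q)$ there is an $S'\in\C(P,Q)$ whose one-way simulation from $S$, in either direction, requires at least $\log\frac{m-2}{3}=\frac14\log n-O(1)$ bits.
\end{theorem}

The obstruction is that a group of small columns may be concentrated in a few rows or spread over many, and Alice cannot produce both patterns without hearing from Bob.

\begin{lemma}
\label{obstruction}
Let the columns be divided into $L$ \emph{heavy} ones, \emph{light} ones of total mass $\delta$, and others of total mass at most $\eta$.
Suppose that the rows of mass less than $\mu$ also have total mass at most $\eta$.
Let $S_1,S_2\in\C(P,Q)$ each have exactly one nonzero entry in every light column.
Assume that in $S_1$ every row that meets a light column has mass $\mu$ and meets only light columns, and that in $S_2$ every row has mass at most $\nu$ in the light columns.
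If some $S\in\C(P,Q)$ simulates both $S_1$ and $S_2$ with only Alice speaking, and with at most $K$ possible transcripts in each case, then
\begin{equation}
\label{obs}
  \delta\le2\eta+K\Big(L\mu+L\nu+\frac{(\delta+\eta)\nu}{\mu}\Big) .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{rectangle}, the outputs $X',Y'$ are independent given $(X,T)$, and also given $(Y,T)$.
A light column determines its row, so in both simulations we have:
\begin{itemize}
\item[$(*)$] if, given a value of $(X,T)$ or of $(Y,T)$, the output $Y'$ is light with positive probability, then $X'$ is constant given that value.
\end{itemize}
Let $D$ be the set of rows that meet no heavy column in $S$.
Then $\Prob(X\in D)\le\delta+\eta$.

Consider the simulation of $S_1$, and call a row \emph{special} if it meets a light column in $S_1$.
The special rows have total mass $\delta$.
Suppose that $(X,T,X')=(x,t,x')$ has positive probability, with $x\notin D$ and $x'$ special.
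Choose a heavy column $y$ that meets $x$ in $S$.
As Bob is silent, $(T,X')$ is generated from $X$ alone, so $(Y,T,X')=(y,t,x')$ also has positive probability.
On this event $Y'$ is light, and by $(*)$ the row $x'$ is determined by $(y,t)$.
Hence at most $KL$ special rows can be output when $X\notin D$, and $\delta\le\Prob(X\in D)+KL\mu$.
It follows that
\begin{equation}
\label{leftover}
  \Prob(X\notin D,\ Y\text{ not heavy})\le\delta+\eta-\Prob(X\in D)\le\eta+KL\mu .
\end{equation}

Now consider the simulation of $S_2$.
The event that $Y'$ is light has probability $\delta$, and each value of $X'$ contributes at most $\nu$ to it.
We cover this event by four cases.
If $Y$ is heavy, then by $(*)$ at most $KL$ values of $X'$ occur, contributing at most $KL\nu$.
If $X\in D$ and $p_X\ge\mu$, then $X$ is one of at most $(\delta+\eta)/\mu$ rows, so by $(*)$ the contribution is at most $K(\delta+\eta)\nu/\mu$.
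The case $p_X<\mu$ contributes at most $\eta$.
The remaining case is bounded by \eqref{leftover}.
The four bounds add up to \eqref{obs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oneway}]
Inequality \eqref{obs} is homogeneous, so we may use unnormalized weights.
For a multiple $N$ of $m$, consider a block with $N$ rows of weight $m$, $N$ small columns of weight $1$, and one column of weight $(m-1)N$.
In its \emph{first} coupling the small columns fill $N/m$ rows, $m$ columns to a row.
In its \emph{second} coupling each row contains one small column.
In both, the large column takes what is left.

Let $(P,Q)$ be the disjoint union of the block with $N=m^4$ and the transpose of the block with $N=m^2$, the weights of the latter being multiplied by $m^4$.
Both alphabets have $n$ letters.
For $a,b\in\{1,2\}$, let $S_{ab}$ be the block-diagonal coupling that uses coupling $a$ in the first block and coupling $b$ in the second.
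Fix $S\in\C(P,Q)$, and consider one-way protocols with $K<(m-2)/3$ transcripts.

Suppose that $S$ simulates some $S_{1b}$ and some $S_{2b'}$ with Alice speaking.
Apply Lemma \ref{obstruction}, taking the columns of weight $1$ as light and all others as heavy.
Here $L=m^2+1$, $\delta=m^4$, $\mu=m$, $\nu=1$ and $\eta=0$.
We get $m^4\le K(2m^3+m^2+m+1)\le3Km^3$, a contradiction.
Thus there is an $a$ such that neither $S_{a1}$ nor $S_{a2}$ can be simulated with Alice speaking.

Suppose that both can be simulated with Bob speaking.
Apply the lemma with rows and columns interchanged, taking the $m^2$ small rows of the second block as light and its large row as heavy.
The first block has total weight $m^5$, so we may take $L=1$, $\delta=m^6$, $\mu=m^5$, $\nu=m^4$ and $\eta=m^5$.
We get $m^6\le2m^5+K(2m^5+2m^4)\le(2+3K)m^5$, again a contradiction.
Hence one of $S_{a1},S_{a2}$ cannot be simulated in either direction.
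\end{proof}

The logarithmic order is optimal, since Alice can always draw $(X',Y')$ herself and send $Y'$.

\subsection{Three marginals}

Let three parties hold one coordinate each, and let every bit sent be heard by all of them.
Simulation is otherwise defined as before.

\begin{proposition}
If a trivariate distribution with all marginals equal to $U_n$ simulates every such distribution with $c$ bits, then $c\ge\frac13\log n$.
\end{proposition}
\begin{proof}
We use the total correlation and the dual total correlation, whose role as monotones is known from \cite{cms}:
\[
  \tau=I(V_1;V_2)+I(V_1,V_2;V_3), \qquad \beta=I(V_1;V_2,V_3)+I(V_2;V_3|V_1) .
\]
Expanding them into entropies shows that both are symmetric in $V_1,V_2,V_3$, and that
\[
  \tau+\beta=I(V_1;V_2,V_3)+I(V_2;V_1,V_3)+I(V_3;V_1,V_2) .
\]
Thus $\tau+\beta\le3\log n$ for the given distribution.

Now let $V_1,V_2,V_3$ be the views.
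Private randomness changes neither quantity.
Appending a one-bit function of $V_1$ to all views increases $\tau$ by at most $2$ and $\beta$ by at most $1$.
Replacing $V_3$ by a function of it increases neither.
By symmetry the same holds for every party.

One target is $X_1=X_2=X_3$, which has $\tau=2\log n$.
Another is the uniform distribution on the solutions of $X_1+X_2+X_3\equiv0\pmod n$, which has $\beta=2\log n$.
Adding the two resulting inequalities gives $4\log n\le3\log n+3c$.
\end{proof}

\section{Conclusions}

Up to five bits of communication, two discrete distributions have a most dependent coupling.
For finite alphabets it is easy to construct, and it nearly maximizes all non-lockable measures of dependence together.
While the meet of the marginals in the majorization lattice governs the least joint entropy, their join governs the largest dependence.
Minimum entropy couplings share this property on average but not in the worst case, and the property is lost with one-way communication or with three marginals.
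We have not determined the least $c$ for which $c$-dominant couplings always exist; Theorems \ref{main} and \ref{oneway} show that it lies between $2$ and $5$.

\end{document}
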